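\documentclass[10pt,a4paper]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{alg}[thm]{Algorithm}
\newtheorem{examp}[thm]{Example}
\newtheorem{defin}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\spc}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{d}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\acc}{acc}

\title{\LARGE Ordering of random-weight sequential Monte Carlo methods at a fixed number of particles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unbiased noise in the weights of a sequential Monte Carlo method cannot reduce its asymptotic variance.
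We ask which expected losses share this property when the number of particles $H\geq2$ is fixed, and we determine all of them for the estimator of the normalising constant under multinomial resampling.
In particular, for $p>1$, the $p$th moment is ordered in every model if and only if $p$ is an integer or $p\geq H+1$.
For independent, identically distributed multiplicative noise, the threshold is $H$.
Below it, such noise can reduce any non-integer moment by a factor that is exponential in the number of levels.
For signed quantities of interest, the variance is ordered at every $H$, and we show that it is essentially the only measure of error with this property.
\end{abstract}

\section{Introduction}

In many applications of sequential Monte Carlo (SMC), the importance weights cannot be evaluated and are replaced by positive unbiased estimates.
This happens in the filtering of diffusions \cite{fearnhead}, in algorithms that nest one particle system inside another \cite{smc2,naesseth}, and in statistical physics, where the weights are ratios of partition functions \cite{multilevel}.
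Rohrbach and Jack \cite{RJ} prove a central limit theorem (CLT) for such methods.
They deduce from Jensen's inequality that randomising the weights never lowers the asymptotic variance.

Jensen's inequality is neither asymptotic nor specific to squares.
Without resampling, it shows that noise in the weights cannot lower any expected convex loss of the unbiased estimator, whatever the number of particles $H$.
This suggests the question studied here: \emph{for a fixed number of particles, which of these inequalities survive resampling?}

We obtain three groups of results.
First, we characterise the functions $\psi$ for which noise never lowers $\E[\psi(\hat Z)]$, where $\hat Z$ is the estimated normalising constant.
Up to affine terms, they are sums of a polynomial with non-negative coefficients and a function $x^H\chi(x)$, with $\chi$ non-negative, non-decreasing and convex.
For instance, the second and third moments are always ordered, but there is no $H\geq2$ for which the moment of order $5/2$ is always ordered.
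Second, we consider signed quantities of interest.
Among continuous losses of at most exponential growth, only the quadratic ones are ordered for all $H$.
Finally, we show that the failures do not require specially designed noise.
They occur for identically distributed noise applied to every particle at every level, with particles that never move, which is the setting of \cite[Example 3.3]{RJ}.
Their size can be exponential in the number of levels.

\subsection{Connections to previous work}

Comparisons between SMC algorithms are usually made through the asymptotic variance.
Besides \cite[Section 3.2]{RJ}, examples include comparisons of resampling schemes \cite{gerber} and of transformed Feynman--Kac models \cite{knots}.

A stronger type of comparison is available for pseudo-marginal Markov chains.
Andrieu and Vihola \cite{AV} show that if one likelihood estimator dominates another in the convex order, then it leads to a lower acceptance rate and a larger asymptotic variance of the chain.
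To apply their theory to random-weight SMC, one would need the convex order to pass from the weights to $\hat Z$.
Our results show that it does not, and identify exactly the part of it that does.
We also show that the conclusion about acceptance rates fails.

For fixed $H$, the second moment of unnormalised SMC estimators was expanded by C\'erou, Del Moral and Guyader \cite{CDG}, and all integer moments by Del Moral, Patras and Rubenthaler \cite{DPR}.
The ordering of the variance and of integer moments is a short consequence of their method, which we reproduce.
Our contribution concerns all other losses, about which these expansions give no ordering, and we are not aware of earlier results on that problem.

The form of the answer has a precedent in matrix analysis.
FitzGerald and Horn \cite{FH} proved that the entrywise $p$th power, $p>0$, preserves positive semidefiniteness of $n\times n$ matrices with non-negative entries exactly when $p$ is an integer or $p\geq n-2$.
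By Schoenberg's theorem \cite{schoenberg}, the continuous functions that preserve positive semidefiniteness in all dimensions are the power series with non-negative coefficients.
Corollary~\ref{cor:powers} resembles both statements, but its proof uses neither.

Section~\ref{sec:setup} defines the algorithm and what it means to add noise.
Section~\ref{sec:results} states the characterisations, and Section~\ref{sec:iid} treats identically distributed noise.
The theorems are proved in Appendix~\ref{sec:proofs}.

\section{Structure of the comparison}\label{sec:setup}

\subsection{The algorithm and its estimators}

A \emph{model} $\M$ with $T\geq1$ levels consists of measurable spaces $\spc_0,\dots,\spc_T$, a distribution $\pi_0$ on $\spc_0$, and Markov kernels $\bar k_t$ from $\spc_{t-1}$ to $\spc_t\times(0,\infty)$.
These define a chain $C_0\sim\pi_0$, $(C_t,W_t)\sim\bar k_t(C_{t-1},\cdot)$.
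We assume that the normalising constant $Z=\E[W_1\cdots W_T]$ is finite.
The weights are \emph{non-random} if $W_t=w_t(C_t)$ for some functions $w_t$.
A model is \emph{finite} if its states and weights take finitely many values, and \emph{static} if $C_t=C_{t-1}$ for all $t$.

We study the following algorithm, as formulated in \cite{RJ}, with $H\geq2$ particles.

\begin{alg}[Random-weight SMC]\label{alg:smc}
Draw $\hat C_0^1,\dots,\hat C_0^H$ independently from $\pi_0$. For $t=1,\dots,T$:
\begin{enumerate}
\item Mutation and correction: draw $(C_t^j,W_t^j)\sim\bar k_t(\hat C_{t-1}^j,\cdot)$, independently for $j=1,\dots,H$.
\item Selection: draw $\hat C_t^1,\dots,\hat C_t^H$ independently from $C_t^1,\dots,C_t^H$, with probabilities proportional to the weights $W_t^j$.
\end{enumerate}
\end{alg}

The output is summarised by
\begin{equation}
\hat Z_t=\prod_{l=1}^t\Big(\frac1H\sum_{j=1}^HW_l^j\Big),
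\qquad
\gamma_t=\frac{\hat Z_{t-1}}{H}\sum_{j=1}^HW_t^j\,\delta_{C_t^j}.
\end{equation}
The measure $\gamma_t$ has total mass $\hat Z_t$, and we write $\hat Z=\hat Z_T$.
The usual ratio estimator of a quantity of interest $\phi$ is $\gamma_T(\phi)/\hat Z$.
Its numerator and denominator are unbiased \cite{delmoral}:
\begin{equation}\label{eqn:unbiased}
\E[\gamma_T(\phi)]=\E[W_1\cdots W_T\,\phi(C_T)],\qquad \E[\hat Z]=Z.
\end{equation}

\subsection{Adding noise to the weights}

\begin{defin}[Noisier Model]\label{def:noisier}
Let $\M$ and $\M'$ have the same state spaces and initial distribution.
We call $\M'$ \emph{noisier} than $\M$ if, for each $t$, there is a Markov kernel that generates from every $c\in\spc_{t-1}$ a triple $(C,W,W')$ with
\begin{equation}
(C,W)\sim\bar k_t(c,\cdot),\qquad (C,W')\sim\bar k'_t(c,\cdot),\qquad \E[W'\mid C,W]=W.
\end{equation}
\end{defin}

This covers the replacement of exact weights by estimates, as well as a reduction in the number of independent measurements averaged in each estimate.
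Unbiasedness is required for each position $c$ of the parent, which is how it is used in \cite[Section 3.2]{RJ}.
The means in \eqref{eqn:unbiased} are the same in both models.

\begin{defin}[Monotone Loss]
A function $\psi:(0,\infty)\to\R$ is \emph{$H$-monotone} if Algorithm~\ref{alg:smc} with $H$ particles satisfies
\begin{equation}\label{eqn:order}
\E[\psi(\hat Z')]\geq\E[\psi(\hat Z)]
\end{equation}
for all finite models $\M,\M'$, with any number of levels, such that $\M'$ is noisier than $\M$.
\end{defin}

No regularity of $\psi$ is assumed, since both expectations are finite sums.
If selection is omitted and the weights are multiplied along independent paths, the estimator is affine in each weight, so \eqref{eqn:order} holds for every convex $\psi$.
The next example shows that selection changes this.

\begin{examp}[A misleading weight]\label{ex:decoy}
Take a static model with two levels and two equally likely states, $g$ (good) and $d$ (decoy).
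For $M>1$, let
\[
w_1(g)=1,\qquad w_1(d)=M,\qquad w_2(g)=2,\qquad w_2(d)=M^{-2}.
\]
Fix $H$ and let $M\to\infty$, so that $Z\to1$.
If a decoy is present, the first selection removes all good particles with probability tending to one.
The limit law of $\hat Z$ therefore has mass $1-2^{-H}$ at zero.

Now replace $w_1(d)$ by the unbiased estimate that equals $1/M$ with probability $1-1/M$, and $M^2-1+1/M$ otherwise.
Then $\hat Z'$ converges in law to $2B/H$ with $B\sim\Bin(H,1/2)$, which is concentrated near $1$ for large $H$.
The ratio estimator of the probability of $g$ also improves: in the limit, it is correct with probability $1-2^{-H}$ instead of $2^{-H}$.
\end{examp}

\subsection{Notation conventions}

Primed estimators belong to the noisier model.
We write $|m|$ for the total mass of a measure or a non-negative vector, and $(H)_k=H(H-1)\cdots(H-k+1)$.
Empty products equal one.
A function of several variables is \emph{separately convex} if it is convex in each variable when the others are fixed.

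\section{Ordering results}\label{sec:results}

\subsection{The normalising constant}

Our main result identifies the monotone losses for each number of particles.

\begin{thm}[Characterisation of Monotone Losses]\label{thm:main}
Let $H\geq2$. A function $\psi:(0,\infty)\to\R$ is $H$-monotone if and only if
\begin{equation}\label{eqn:cone}
\psi(x)=c_0+c_1x+\sum_{k=2}^{H-1}c_kx^k+x^H\chi(x),
\end{equation}
where $c_0,c_1\in\R$, $c_2,\dots,c_{H-1}\geq0$, and $\chi:[0,\infty)\to[0,\infty)$ is non-decreasing and convex.

For such $\psi$, the inequality $\E[\psi(\gamma'_T(\phi))]\geq\E[\psi(\gamma_T(\phi))]$ holds in $(-\infty,\infty]$ for all models with $\M'$ noisier than $\M$, finite or not, and all measurable $\phi\geq0$ with $\E[\gamma_T(\phi)]<\infty$.
\end{thm}

A non-affine function of the form \eqref{eqn:cone} grows at least quadratically.
Hence none of $|x-1|$, $-\log x$, $x\log x$ and $1/x$ is $H$-monotone, for any $H\geq2$.
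Fast growth and convexity are not sufficient either.

\begin{cor}[Moments and Universal Losses]\label{cor:powers}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For $p>1$, the function $x^p$ is $H$-monotone if and only if
\[
p\in\{2,3,\dots,H\}\cup[H+1,\infty).
\]
\item A function is $H$-monotone for every $H\geq2$ if and only if it is an everywhere convergent power series $\sum_{k\geq0}c_kx^k$ with $c_k\geq0$ for all $k\geq2$.
\end{enumerate}
\end{cor}

\begin{proof}
All the listed functions have the form \eqref{eqn:cone}.
Conversely, $\chi(x)=\chi(0)+O(x)$ as $x\to0$, so \eqref{eqn:cone} is a polynomial up to an error $O(x^{H+1})$.
This excludes non-integer $p<H+1$.
It also shows that the coefficients $c_k$ do not depend on $H$ in (ii).
The remainder $r_H(x)=x^H\chi(x)$ then satisfies
\[
0\leq r_H(x)\leq2^{-H}r_H(2x)\leq2^{-H}\big(\psi(2x)-c_0-2c_1x\big),
\]
which tends to zero as $H\to\infty$.
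\end{proof}

The exceptional exponents can be understood informally as follows.
Suppose that a large value of $\hat Z$ requires $k$ offspring to be drawn from very light particles, at a step where the total weight is $s$.
The probability of this event scales as $s^{-k}$, while the estimator scales as $s$.
The contribution to the $p$th moment is thus proportional to $s^{p-k}$.
This is strictly concave when $k<p<k+1$, so noise in $s$ reduces it.
There are only $H$ offspring, which limits $k$ to $H$.
The main task in the proof is to construct models that isolate this contribution for each $k\leq H$.

\subsection{Signed quantities of interest and the role of the variance}

When $\phi$ can take both signs, a single criterion remains.

\begin{thm}[Ordering of the Variance]\label{thm:variance}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Let $\M'$ be noisier than $\M$ and suppose that $\E[\gamma'_T(|\phi|)^2]<\infty$. Then
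\[
\var(\gamma'_T(\phi))\geq\var(\gamma_T(\phi)).
\]
\item Let $\ell:\R\to\R$ be continuous, with $|\ell(x)|\leq Ke^{K|x|}$ for some $K$. Suppose that
\[
\E[\ell(\gamma'_T(\phi)-z)]\geq\E[\ell(\gamma_T(\phi)-z)],\qquad z=\E[\gamma_T(\phi)],
\]
for all $H\geq2$, all finite models with $\M'$ noisier than $\M$, and all real $\phi$.
Then $\ell$ is a convex polynomial of degree at most two.
\end{enumerate}
\end{thm}

Part (i) is a non-asymptotic counterpart of the inequality in \cite{RJ}.
It applies to Example~\ref{ex:decoy}, so the variance can rank two algorithms in the opposite order to their typical errors.
Part (ii) shows that the $L^p$ error, $1\leq p<\infty$, is ordered in general only for $p=2$.

\section{Limits of the ordering for identically distributed noise}\label{sec:iid}

In Example~\ref{ex:decoy} and in the proof of Theorem~\ref{thm:main}, the noise is placed on a single state.
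One might expect the convex order to be restored if all particles receive the same kind of noise.
This section shows that it is not.

Fix a positive, non-constant random variable $\xi$ with mean one, for example the log-normal variable of \cite[Example 3.3]{RJ}.
Let $\M^\xi$ be obtained from $\M$ by multiplying every weight, at every level, by an independent copy of $\xi$, and let $\hat Z^\xi$ be its estimator.
The most favourable effect of the noise on the $p$th moment is
\begin{equation}
\rho_T(p)=\inf_{\M}\frac{\E[(\hat Z^\xi)^p]}{\E[\hat Z^p]},
\end{equation}
where the infimum runs over finite models with $T$ levels.
Below, $\xi_1,\dots,\xi_H$ are independent copies of $\xi$ and $\bar\xi$ is their average.

\begin{thm}[Trichotomy for Moments]\label{thm:iid}
Let $H\geq2$, $p>1$, $n=\lceil p\rceil$, and assume $\E[\xi^p]<\infty$.
There are constants $c,K\in(0,\infty)$, depending only on $H$, $p$ and the law of $\xi$, such that for all $T\geq n$:
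\begin{enumerate}[label=(\roman*)]
\item if $p<H$ is not an integer, then
\begin{equation}\label{eqn:lambda}
c^T\leq\rho_T(p)\leq K\lambda^T,\qquad\text{where}\quad\lambda=\E\big[\xi_1\cdots\xi_n\,\bar\xi^{\,p-n}\big]<1;
\end{equation}
\item if $p\leq H$ is an integer, then $1\leq\rho_T(p)\leq K$;
\item if $p>H$, then $\rho_T(p)\geq(\E[\xi^{p/H}])^{HT}$, which grows exponentially in $T$.
\end{enumerate}
\end{thm}

Thus identically distributed noise lowers the threshold from $H+1$ to $H$, whatever its law.
The upper bounds come from the following static models.

\begin{examp}[States that are favoured in turn]\label{ex:turns}
Let $\pi_0$ be uniform on $\{1,\dots,n\}$, let $L=T-n$, and take $\eps\in(0,1)$ small.
The particles never move.
On the first $L$ levels, all weights equal one.
On level $L+i$, for $i=1,\dots,n$, state $i$ has weight one and all other states have weight $\eps$.

As $\eps\to0$, the $p$th moment is dominated by runs in which every state is still occupied when its turn comes.
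Noise on the first $L$ levels makes the loss of a state more likely, but it also makes $\hat Z_L$ fluctuate.
The constant $\lambda$ is the net effect per level.
The two effects cancel exactly when $p=n$, and the loss of states prevails when $p<n$.
\end{examp}

\subsection{Consequences for particle MCMC}

The particle independent Metropolis--Hastings algorithm \cite{ADH} proposes a fresh SMC run and accepts it according to the ratio of the estimated normalising constants.
Its acceptance rate at stationarity is
\begin{equation}
\acc(\M)=\E[\min(\hat Z,\hat Z_*)]/Z,
\end{equation}
where a star denotes an independent copy.
Increasing $\hat Z$ in the convex order cannot raise this rate \cite{AV}.
Noise applied to the individual weights can.

\begin{thm}[Acceptance Rates]\label{thm:acc}
For every $H\geq2$ and every positive, non-constant $\xi$ with mean one, there are $c>0$ and $\kappa>1$ with the following property.
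For each $T\geq2$, some static two-state model with $T$ levels and non-random weights satisfies
\[
\acc(\M^\xi)\geq c\,\kappa^T\acc(\M).
\]
\end{thm}

Both acceptance rates are small in the models that we construct.
The theorem rules out a general comparison, even up to a constant factor, but it is not a recommendation to add noise.

\appendix

\section{Proofs}\label{sec:proofs}

We first prove the inequalities that hold in every model, and then turn to the constructions.

\subsection{Inequalities that hold in every model}\label{sec:positive}

Replacing the kernels one at a time, it suffices to compare two models that differ at a single level $t$.
Condition on the run before level $t$ and on the positions $C_t^1,\dots,C_t^H$.
Let $u(w)$ be the conditional expectation of $\psi(\gamma_T(\phi))$ when the weights on level $t$ are set to $w\in(0,\infty)^H$.
This function is the same in both models.
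Under the coupling of Definition~\ref{def:noisier}, and given also the original weights, the noisier weights are independent and have the original weights as their means.
If $u$ is separately convex, the ordering therefore follows by applying Jensen's inequality to each coordinate in turn.

For $t=T$, the function $u$ is $\psi$ composed with a linear form.
For $t<T$, summing over the ancestors chosen in the next selection step gives
\begin{equation}\label{eqn:ancestors}
u(w)=\sum_{a\in\{1,\dots,H\}^H}\frac{w_{a_1}\cdots w_{a_H}}{|w|^H}\;\E\big[\psi(|w|\,Y_a)\big].
\end{equation}
Here $Y_a$ is $\hat Z_{t-1}/H$ times the unnormalised estimator of $\phi$ produced by levels $t+1,\dots,T$, started from the particles $C_t^{a_1},\dots,C_t^{a_H}$.
Its law does not depend on $w$.

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:main}]
The affine part of \eqref{eqn:cone} has the same expectation in both models.
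The other terms are non-negative, so we can treat them separately.

Let $\psi(x)=x^H\chi(x)$.
A product of non-negative, non-decreasing convex functions of one variable is convex.
Hence $\psi$ is convex, which settles $t=T$.
For $t<T$, the denominator in \eqref{eqn:ancestors} cancels:
\[
u(w)=\sum_a\E\big[Y_a^H\,w_{a_1}\cdots w_{a_H}\,\chi(|w|Y_a)\big].
\]
Since $Y_a\geq0$, each integrand is separately convex, by the same fact about products.
We apply Jensen's inequality to the integrands and then use Tonelli's theorem.

Now let $\psi(x)=x^k$ for an integer $k\geq2$. Here we follow the method of \cite{DPR}.
Given $\gamma_t$, the pairs $(C_{t+1}^j,W_{t+1}^j)$ are independent with law $\gamma_t\bar k_{t+1}/|\gamma_t|$.
Take $F\geq0$, expand $\gamma_{t+1}^{\otimes k}(F)$ as a sum over $k$ particle indices, and group the terms by which indices coincide.
This yields
\begin{equation}\label{eqn:tensor}
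\E\big[\gamma_{t+1}^{\otimes k}(F)\,\big|\,\gamma_t\big]
=\sum_{\mathcal P}\frac{(H)_b}{H^k}\,|\gamma_t|^{k-b}\int F(c_{\beta(1)},\dots,c_{\beta(k)})\prod_{l=1}^bv_l^{n_l}\,(\gamma_t\bar k_{t+1})(\id c_l,\id v_l).
\end{equation}
The sum runs over partitions $\mathcal P$ of $\{1,\dots,k\}$, with $b$ blocks of sizes $n_1,\dots,n_b$, and $\beta(i)$ is the block containing $i$.
Since $|\gamma_t|^{k-b}=\gamma_t^{\otimes(k-b)}(1)$, the right-hand side equals $\gamma_t^{\otimes k}(\tilde F)$ for a function $\tilde F$ with values in $[0,\infty]$ that does not depend on $\gamma_t$.
Backward induction from $F=\phi^{\otimes k}$ shows that $u$ is a homogeneous polynomial of degree $k$ with coefficients in $[0,\infty]$.
It is therefore separately convex or identically infinite, and the ordering follows in both cases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:variance}(i)]
By the previous proof, $\E[\gamma_T(|\phi|)^2]$ is finite in all the intermediate models.
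Hence the integrals obtained by iterating \eqref{eqn:tensor} with $k=2$ and $F=\phi^{\otimes2}$ converge absolutely, almost surely.
It follows that $u$ is a quadratic form in $w$.
This form is non-negative on $(0,\infty)^H$, because it is the expectation of a square.
Letting $w_j\to\infty$ shows that the coefficient of $w_j^2$ is non-negative.
Thus $u$ is separately convex and the second moments are ordered.
The means agree by \eqref{eqn:unbiased}.
\end{proof}

\subsection{Necessity in Theorem~\ref{thm:main}}

We identify measures on $\{1,\dots,H+1\}$ with vectors.
For real functions $U$ on $[0,\infty)^{H+1}\setminus\{0\}$, define a resampling operator and a family of reweighting operators by
\begin{equation}
RU(m)=\E[U(|m|N)],\qquad S_aU(m)=U(a_1m_1,\dots,a_{H+1}m_{H+1}).
\end{equation}
Here $N$ is multinomial with $H$ trials and probabilities $m/|m|$, and $a\in(0,\infty)^{H+1}$.
We call $U$ \emph{admissible} if, for all $r\geq1$, all $a^1,\dots,a^r$ and all $x>0$, the function
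\begin{equation}\label{eqn:admissible}
f(y)=(RS_{a^1}\cdots RS_{a^r}U)(x,\dots,x,y)
\end{equation}
is convex on $(0,\infty)$.

\begin{lem}\label{lem:model}
If $\psi$ is $H$-monotone, then $U(m)=\psi(|m|)$ is admissible.
\end{lem}

\begin{proof}
We construct a model with $r+1$ levels.
On level $1$, a particle is a decoy with probability $\eta$ and then has weight $Hy$.
Otherwise it is in a second state, with weight $H^2x/(H-1)$.
The next mutation sends decoys to state $H+1$, and sends every other particle to a uniformly chosen state in $\{1,\dots,H\}$.
After that, the particles do not move.
For $t=1,\dots,r$, state $i$ has weight $Ha_i^t$ on level $t+1$.

Suppose that there is exactly one decoy on level $1$.
Then $\gamma_1$ gives mass $y$ to the decoy and mass $Hx$ to the other state.
The counts on level $2$ are therefore multinomial, with probabilities proportional to $(x,\dots,x,y)$, and the conditional expectation of $\psi(\hat Z)$ is $f(y)$.

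Define the noisier model by giving each decoy an independent weight $HY$, where $Y>0$ takes two values and has mean $y$.
Runs without decoys contribute equally in both models, and two or more decoys occur with probability $O(\eta^2)$.
Hence
\[
0\leq\E[\psi(\hat Z')]-\E[\psi(\hat Z)]=H\eta\,\big(\E[f(Y)]-f(y)\big)+O(\eta^2).
\]
Letting $\eta\to0$ gives $\E[f(Y)]\geq f(\E[Y])$ for every such $Y$, which is convexity.
\end{proof}

\begin{lem}\label{lem:closure}
Admissibility is preserved by $R$, by $S_a$, by multiplication with positive constants, by finite pointwise limits, and by adding any real multiple of $m_1\cdots m_j$ with $0\leq j\leq H$.
\end{lem}

\begin{proof}
The first three properties follow from the definition, since the operators $S_a$ form a group.
The fourth holds because each value of \eqref{eqn:admissible} is a fixed finite linear combination of values of $U$.
For the last, the multinomial moment formula gives $R(m_1\cdots m_j)=(H)_j\,m_1\cdots m_j$.
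This monomial is also an eigenfunction of every $S_a$, so its contribution to \eqref{eqn:admissible} does not depend on $y$.
\end{proof}

The freedom to \emph{subtract} these monomials allows us to remove the Taylor coefficients of $\psi$ one at a time.

\begin{proof}[Proof of necessity in Theorem~\ref{thm:main}]
Let $\psi$ be $H$-monotone.

\emph{Step 1: $\psi$ is convex and has a finite limit at zero.}
In Lemma~\ref{lem:model}, take $r=1$ and $a^1=(1,\dots,1)/H$.
Then $f(y)=\psi(Hx+y)$.
As $x>0$ is arbitrary, $\psi$ is convex on $(0,\infty)$.
In particular it is continuous, and $\psi(0+)$ exists in $(-\infty,\infty]$.

Next take $x=1/H$ and $a^1=(1,\dots,1,\delta)/H$ with $0<\delta<1$. Then
\[
f(y)=\E\Big[\psi\Big((1+y)\,\frac{B+\delta(H-B)}{H}\Big)\Big],\qquad B\sim\Bin\Big(H,\frac1{1+y}\Big).
\]
Put $y_1=2^{H+1}$.
For $y\leq y_1$ and $B\geq1$, the argument of $\psi$ lies in $[1/H,1+y_1]$.
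Thus
\[
f(y)=\Big(\frac{y}{1+y}\Big)^H\psi\big(\delta(1+y)\big)+O(1),
\]
uniformly in $\delta$ and $y\leq y_1$.
Since $f$ is convex and $f(0+)=\psi(1)$, we have $f(1)\leq(1-1/y_1)\psi(1)+f(y_1)/y_1$.
If $\psi(0+)=\infty$, then $\psi$ is positive and decreasing near zero, and for small $\delta$ this inequality gives
\[
2^{-H}\psi(2\delta)\leq2^{-H-1}\psi(2\delta)+O(1),
\]
a contradiction.
Hence $\psi$ extends continuously to $[0,\infty)$.

\emph{Step 2: repeated difference quotients are convex.}
Define
\[
\psi_0=\psi,\qquad\psi_{j+1}(x)=\frac{\psi_j(x)-\psi_j(0)}{x}\quad(x>0).
\]
We show by induction on $j=0,\dots,H$ that $\psi_j$ extends to a continuous convex function on $[0,\infty)$ and that, if $j\leq H-1$, the function
\[
F_j(m)=m_1\cdots m_j\,\psi_j(m_{j+1})
\]
is admissible.
For $j=0$, this follows from Step 1 and Lemma~\ref{lem:closure}, because $\psi(m_1)$ is the limit of $\psi(m_1+\eps m_2+\dots+\eps m_{H+1})$ as $\eps\to0$.

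Assume the claim for some $j\leq H-1$.
By Lemma~\ref{lem:closure}, $G=F_j-\psi_j(0)\,m_1\cdots m_j$ is admissible.
It equals $m_1\cdots m_{j+1}\psi_{j+1}(m_{j+1})$ when $m_{j+1}>0$, and vanishes otherwise.
The product $N_1\cdots N_{j+1}$ counts the ways of choosing one multinomial trial with each of the outcomes $1,\dots,j+1$.
Summing over these choices gives
\begin{equation}\label{eqn:sizebias}
RG(m)=(H)_{j+1}\,m_1\cdots m_{j+1}\,\E\big[\psi_{j+1}\big(|m|(1+B)\big)\big],
\qquad B\sim\Bin\Big(H-j-1,\frac{m_{j+1}}{|m|}\Big).
\end{equation}
The factor $(H)_{j+1}$ is positive because $j+1\leq H$.

Evaluate \eqref{eqn:sizebias} at $m=(x,\dots,x,y)$.
The result is convex in $y$, since $G$ is admissible.
Dividing by $(H)_{j+1}x^{j+1}$ and letting $x\to0$ shows that $\psi_{j+1}$ is convex on $(0,\infty)$.
It is also non-decreasing, being a difference quotient of the convex function $\psi_j$.
These two properties together imply that it has a finite limit at zero.

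If $j+1\leq H-1$, it remains to show that $F_{j+1}$ is admissible.
In \eqref{eqn:sizebias}, multiply every coordinate except $m_{j+2}$ by $\eps$, and divide by $(H)_{j+1}\eps^{j+1}$.
The resulting function is admissible by Lemma~\ref{lem:closure}.
As $\eps\to0$, the expectation in \eqref{eqn:sizebias} tends to $\psi_{j+1}(m_{j+2})$.
Indeed, if $m_{j+2}>0$, then the total mass tends to $m_{j+2}$ and $B\to0$ in probability.
If $m_{j+2}=0$, then the total mass tends to zero and we use the continuity of $\psi_{j+1}$ there.
The pointwise limit is $F_{j+1}$, which completes the induction.

\emph{Step 3: the representation.}
Unwinding the definition of the $\psi_j$ gives
\[
\psi(x)=\sum_{k=0}^{H-1}\psi_k(0)\,x^k+x^H\psi_H(x).
\]
The functions $\psi_1,\dots,\psi_H$ are non-decreasing, and hence $\psi_2,\dots,\psi_H$ are non-negative.
This is \eqref{eqn:cone} with $\chi=\psi_H$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:variance}(ii)}

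\begin{proof}
We first remove the centring.
Given a pair of finite models and a function $\phi$, insert a new first level into both.
On this level, a particle is active with probability $\eta$ and has weight $H$, or else it is inert and has weight $\delta$.
Offspring of active particles start the given model afresh.
Offspring of inert particles remain inert, with unit weights and $\phi=0$.

The new estimator has mean $H\eta z$.
As $\delta\to0$, it stays bounded and converges in law to $B\gamma_T(\phi)$, where $B\sim\Bin(H,\eta)$ is independent of $\gamma_T(\phi)$.
The hypothesis therefore gives
\[
\E[\ell(B\gamma'_T(\phi)-H\eta z)]\geq\E[\ell(B\gamma_T(\phi)-H\eta z)].
\]
The terms with $B=0$ cancel.
Dividing by $H\eta$ and letting $\eta\to0$, we obtain
\begin{equation}\label{eqn:uncentred}
\E[\ell(\gamma'_T(\phi))]\geq\E[\ell(\gamma_T(\phi))].
\end{equation}

Now fix $a,b\in\R$ and $\theta\in(0,1)$.
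Consider a two-level model whose first level is that of Lemma~\ref{lem:model}, with $x=1/H$.
On the second level, decoys move to state $3$.
The other particles move to state $1$ with probability $\theta/H$, and to state $2$ otherwise.
All weights on this level equal one, and $\phi=(Ha,b,0)$.
Put $s=1+y$.
Using \eqref{eqn:uncentred}, the argument of Lemma~\ref{lem:model} shows that
\[
s\mapsto\E\big[\ell(asN_1+bsN_2/H)\big]
\]
is convex on $(1,\infty)$, where $N_1,N_2$ are multinomial counts with probabilities $\theta/(Hs)$ and $(1-\theta/H)/s$.

As $H\to\infty$, the bounded variable $sN_2/H$ tends to $1$ in probability, and $N_1$ converges in law to a Poisson variable $P_{\theta/s}$ with mean $\theta/s$.
Each exponential moment of $N_1$ is bounded uniformly in $H$, so the expectations converge.
Hence $s\mapsto\E[\ell(b+asP_{\theta/s})]$ is convex.
Subtracting $\ell(b)$, dividing by $\theta$ and letting $\theta\to0$, we find that
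\begin{equation}\label{eqn:quotient}
s\mapsto\frac{\ell(b+as)-\ell(b)}{s}
\end{equation}
is convex on $(1,\infty)$.
Rescaling $a$ extends this to $(0,\infty)$.

As this holds for every $b$, it also holds for any convolution $\tilde\ell$ of $\ell$ with a smooth, compactly supported probability density.
For $\tilde\ell$, the second derivative of \eqref{eqn:quotient} tends to $a^3\tilde\ell'''(b)/3$ as $s\to0$.
Taking both signs of $a$ gives $\tilde\ell'''\equiv0$.
Thus $\ell$ is a pointwise limit of polynomials of degree at most two, and so is itself such a polynomial.
Its quadratic coefficient is non-negative, because noise strictly increases the variance of $\hat Z$ in a model with one level and one state.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:iid}}

\begin{proof}[Proof of the lower bounds]
The bound in (ii) follows from Theorem~\ref{thm:main}.
For the others, add the noise one level at a time, as in Section~\ref{sec:positive}, with $\psi(x)=x^p$ and $\phi=1$.
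By \eqref{eqn:ancestors}, $u$ is a non-negative combination of terms
\[
w_1^{n_1}\cdots w_H^{n_H}\,|w|^{p-H},\qquad n_1+\dots+n_H=H.
\]
This is also true for $t=T$, by expanding the first factor of $|w|^H|w|^{p-H}$.
With $\theta=w/|w|$, the noise multiplies such a term by
\[
X=\xi_1^{n_1}\cdots\xi_H^{n_H}\Big(\sum_j\theta_j\xi_j\Big)^{p-H}.
\]
If $p<H$, then $X\geq(\min_j\xi_j)^H(\max_j\xi_j)^{p-H}$, and we take $c>0$ to be the expectation of the right-hand side.
If $p>H$, the inequality of arithmetic and geometric means gives $X\geq\prod_j\xi_j^{r_j}$, where the exponents $r_j=n_j+(p-H)\theta_j\geq0$ sum to $p$.
Since $r\mapsto\log\E[\xi^r]$ is convex, we obtain $\E[X]\geq(\E[\xi^{p/H}])^H$, and this exceeds one because $\xi$ is not constant.
Multiplying these factors over the $T$ levels gives the lower bounds.
\end{proof}

For the upper bounds, we have $2\leq n\leq H$ and use Example~\ref{ex:turns}.
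Let $N_1,\dots,N_n$ be the numbers of particles in each state on entering level $L+1$, and put $P=N_1\cdots N_n$.
Given these counts, let $J$ and $J^\xi$ be the $p$th moments of the product of the last $n$ average weights, without and with noise.

\begin{lem}\label{lem:turns}
There are constants $c_1,K_1\in(0,\infty)$, independent of $L$ and of the counts, such that, as $\eps\to0$,
\[
J\geq c_1\eps^{\binom n2}P,\qquad J^\xi\leq\eps^{\binom n2}\big(K_1P+o(1)\big).
\]
\end{lem}

\begin{proof}
For the first bound, we may assume $P\geq1$.
For each $i<n$, require that the selection on level $L+i$ returns one particle in each state $j>i$ and puts all other particles in state $i$.
Given that the earlier requirements hold, this has probability at least $H^{-H}\eps^{n-i}$.
When all of them hold, each of the last $n$ average weights is at least $1/H$.
Hence $J\geq H^{-n(H+p)}\eps^{\binom n2}$, and the bound follows since $P\leq H^n$.

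For the second bound, fix $I\subseteq\{1,\dots,n\}$.
Consider the event that $I$ is exactly the set of those $i$ for which state $i$ is occupied on level $L+i$.
We bound its contribution one level at a time, writing $\bar W$ for the average weight on level $L+i$ and $\bar\xi$ for the average noise there.

If $i\notin I$, then $\bar W=\eps\bar\xi$, so this level contributes at most $\eps^p\E[\xi^p]$.
If $i\in I$, put $b=\#\{j\in I:j>i\}$.
Since particles do not move, the selection must draw at least $b$ offspring from states other than $i$.
Given the weights, this has probability at most $\binom Hb(\eps\bar\xi/\bar W)^b$.
Using $b\leq n-1<p$ and $\bar W\leq\bar\xi$, the level contributes at most
\[
2^H\eps^b\,\E\big[\bar\xi^{\,b}\,\bar W^{p-b}\big]\leq2^H\eps^b\,\E[\xi^p].
\]
These bounds are uniform in the past.
By successive conditioning, the event contributes at most $(2^H\E[\xi^p])^n\eps^{\nu(\#I)}$ to $J^\xi$, where
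\[
\nu(a)=\binom a2+p(n-a).
\]
For $1\leq a\leq n$, we have $\nu(a)-\nu(a-1)=a-1-p<0$.
Every proper subset $I$ therefore contributes $o(\eps^{\binom n2})$.
The full set can only occur if $P\geq1$.
\end{proof}

\begin{proof}[Proof of the upper bounds]
Consider one of the first $L$ levels, and let $P_{\rm old}$ and $P_{\rm new}$ be the products of the $n$ counts before and after its selection step.
Given the positions $C^j$ on this level, the multinomial moment formula and the exchangeability of the noise yield
\[
\E\big[\bar\xi^{\,p}P_{\rm new}\big]
=(H)_n\,\E\bigg[\bar\xi^{\,p}\prod_{i=1}^n\frac{\sum_{j:\,C^j=i}\xi_j}{H\bar\xi}\bigg]
=\frac{(H)_n}{H^n}\,\lambda\,P_{\rm old},
\]
with $\lambda$ given by the expectation in \eqref{eqn:lambda}.
Without noise, the same identity holds with $\bar\xi$ and $\lambda$ replaced by $1$.
Iterating, $\E[(\hat Z_L^\xi)^pP]$ in the noisy model equals $\lambda^L$ times $\E[P]$ in the noiseless model.
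The latter is positive because $n\leq H$.
Since $\E[(\hat Z^\xi_L)^p]<\infty$, Lemma~\ref{lem:turns} gives
\[
\rho_T(p)\leq\limsup_{\eps\to0}\frac{\E[(\hat Z^\xi)^p]}{\E[\hat Z^p]}\leq\frac{K_1}{c_1}\,\lambda^{T-n}.
\]
If $p=n$, then $\lambda=1$, which proves (ii).

Otherwise put $q=n-p\in(0,1)$.
Let $e_k$ be the average of $\prod_{j\in I}\xi_j$ over all $k$-element subsets $I$ of $\{1,\dots,H\}$.
Then $\E[e_k]=1$ and $\lambda=\E[e_ne_1^{-q}]$.
Maclaurin's inequality \cite[Theorem 52]{HLP} states that $e_k^{1/k}$ is strictly decreasing in $k$, unless all the $\xi_j$ are equal.
Hence $e_n=e_n^{(n-1)/n}e_n^{1/n}\leq e_{n-1}e_1$, and the inequality is strict with positive probability.
It follows that
\[
\lambda<\E\big[e_n^{1-q}e_{n-1}^{\,q}\big]\leq(1-q)\E[e_n]+q\,\E[e_{n-1}]=1,
\]
which proves (i).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:acc}}

\begin{proof}
Put $L=T-1$ and $\eps_t=\eps^{2^{L-t}}$ for $0\leq t\leq L$, so that $\eps_t=\eps\prod_{l=t+1}^L\eps_l$.
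Take a static model with states $g,d$ and $\pi_0(g)=\eps_0$.
For $1\leq t\leq L$, let $w_t(g)=\eps_t$ and $w_t(d)=1$.
On the last level, let $w_T(g)=1$ and $w_T(d)=\delta$.
By dominated convergence, both acceptance rates are continuous at $\delta=0$.
We may therefore compute with $\delta=0$, and choose a small positive value at the end.
Then $Z=\eps_0\cdots\eps_L$.
We let $\eps\to0$ with $T$ fixed, and write $\beta=H(H/(H-1))^L$.

Without noise, let $s_t$ be the probability that $g$ is occupied on level $T$, given that exactly one particle is in state $g$ on level $t$.
Then $s_T=1$ and
\[
s_t=\frac{H}{H-1}\,\eps_ts_{t+1}+O(\eps_t^2),\qquad\Prob(\hat Z>0)=H\eps_0s_1+O(\eps_0^2).
\]
By the choice of $\eps_t$, backward induction shows that each error term is negligible.
Therefore
\begin{equation}\label{eqn:accexact}
\acc(\M)\leq\Prob(\hat Z_*>0)=(1+o(1))\,\beta Z.
\end{equation}

With noise, assign independent variables $\xi_t^1,\dots,\xi_t^H$ to the particles on level $t$, listing those in state $g$ first.
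Let $\mathcal E$ be the event that exactly one particle is in state $g$ on every level, and put
\[
\Pi=\prod_{t=1}^L\Big(\frac1{H-1}\sum_{j=2}^H\xi_t^j\Big).
\]
For fixed values of the noise variables, as $\eps\to0$,
\[
\frac{\Prob(\mathcal E\mid\text{noise})}{Z}\longrightarrow\frac{\beta\,\xi_1^1\cdots\xi_L^1}{\Pi},
\qquad
\hat Z^\xi\longrightarrow\frac{\xi_T^1\,\Pi}{\beta}\quad\text{on }\mathcal E.
\]
Restrict both independent runs to $\mathcal E$, apply Fatou's lemma, and integrate out $\xi_1^1,\dots,\xi_L^1$ and their copies.
This gives
\[
\liminf_{\eps\to0}\frac{\acc(\M^\xi)}{\beta Z}
\geq\E\bigg[\frac{\min(\xi\Pi,\xi_*\Pi_*)}{\Pi\,\Pi_*}\bigg]
\geq\E[\min(\xi,\xi_*)]\;\E\bigg[\frac1{\max(\Pi,\Pi_*)}\bigg],
\]
where $\xi,\xi_*,\Pi,\Pi_*$ are independent.
Since $\max(\Pi,\Pi_*)\leq(\sqrt\Pi+\sqrt{\Pi_*})^2$, Jensen's inequality bounds the last expectation below by $(2\E[\sqrt\Pi])^{-2}$.
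The $L$ factors of $\Pi$ are independent, identically distributed and non-constant, with mean one.
Hence $\E[\sqrt\Pi]=\theta^L$ for some $\theta<1$.
Together with \eqref{eqn:accexact}, this proves the theorem with $\kappa=\theta^{-2}$.
\end{proof}

\subsection{Final remarks}

The proof of necessity in Theorem~\ref{thm:main} uses \eqref{eqn:admissible} for $\psi(|m|)$ only with $r\leq H$.
Every loss that is not $H$-monotone therefore has a counterexample with at most $H+1$ levels, in which all weights are exact except for one two-valued weight on the first level.
We have not determined the monotone losses when the number of levels is restricted to a smaller value $T\geq2$, or the exact exponential rate in Theorem~\ref{thm:iid}(i).

Our counterexamples choose the model after $H$ has been fixed, and they rely on weights of very different sizes.
They are thus compatible with the CLT of \cite{RJ}, in which the model is fixed and $H\to\infty$.

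\begin{thebibliography}{99}

\bibitem{ADH} C.~Andrieu, A.~Doucet and R.~Holenstein. Particle Markov chain Monte Carlo methods. \emph{J. R. Stat. Soc. B}, 72:269--342, 2010.

\bibitem{AV} C.~Andrieu and M.~Vihola. Establishing some order amongst exact approximations of MCMCs. \emph{Ann. Appl. Probab.}, 26:2661--2696, 2016.

\bibitem{knots} J.~J. Bon and A.~Lee. Knots and variance ordering of sequential Monte Carlo algorithms. arXiv:2510.01901, 2025.

\bibitem{CDG} F.~C\'erou, P.~Del Moral and A.~Guyader. A nonasymptotic theorem for unnormalized Feynman--Kac particle models. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 47:629--649, 2011.

\bibitem{smc2} N.~Chopin, P.~E. Jacob and O.~Papaspiliopoulos. SMC$^2$: an efficient algorithm for sequential analysis of state space models. \emph{J. R. Stat. Soc. B}, 75:397--426, 2013.

\bibitem{delmoral} P.~Del Moral. \emph{Feynman--Kac Formulae}. Springer, 2004.

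\bibitem{DPR} P.~Del Moral, F.~Patras and S.~Rubenthaler. Tree based functional expansions for Feynman--Kac particle models. \emph{Ann. Appl. Probab.}, 19:778--825, 2009.

\bibitem{fearnhead} P.~Fearnhead, O.~Papaspiliopoulos and G.~O. Roberts. Particle filters for partially observed diffusions. \emph{J. R. Stat. Soc. B}, 70:755--777, 2008.

\bibitem{FH} C.~H. FitzGerald and R.~A. Horn. On fractional Hadamard powers of positive definite matrices. \emph{J. Math. Anal. Appl.}, 61:633--642, 1977.

\bibitem{gerber} M.~Gerber, N.~Chopin and N.~Whiteley. Negative association, ordering and convergence of resampling methods. \emph{Ann. Statist.}, 47:2236--2260, 2019.

\bibitem{HLP} G.~H. Hardy, J.~E. Littlewood and G.~P\'olya. \emph{Inequalities}. Cambridge University Press, second edition, 1952.

\bibitem{naesseth} C.~A. Naesseth, F.~Lindsten and T.~B. Sch\"on. Nested sequential Monte Carlo methods. In \emph{Proceedings of the 32nd International Conference on Machine Learning}, 2015.

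\bibitem{RJ} P.~B. Rohrbach and R.~L. Jack. Convergence of random-weight sequential Monte Carlo methods. arXiv:2208.12108, 2022.

\bibitem{multilevel} P.~B. Rohrbach, H.~Kobayashi, R.~Scheichl, N.~B. Wilding and R.~L. Jack. Multilevel simulation of hard-sphere mixtures. \emph{J. Chem. Phys.}, 157:124109, 2022.

\bibitem{schoenberg} I.~J. Schoenberg. Positive definite functions on spheres. \emph{Duke Math. J.}, 9:96--108, 1942.

\end{thebibliography}

\end{document}
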